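# Condition-Number Thresholds for Riemannian Methods on Square and Tall Stiefel Manifolds under Exact Convex Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract** Riemannian methods for minimization over $X\in\mathbb R^{n\times p}$ with $X^\top X=I$, including the Cayley curvilinear search of Wen and Yin, discard the normal component of the gradient. We show that this can cost exponentially many evaluations. We consider strongly convex objectives of condition number $\kappa$ whose minimizer over the convex hull of the feasible set is feasible, and all randomized methods that see only the local restriction of the objective to the manifold. For $n=p$, polynomially many queries suffice to approximate the global minimizer if $\kappa<2$, whereas $e^{\Omega(p)}$ are necessary for each fixed $\kappa>2$. Projected gradient descent is therefore exponentially faster in the worst case than every such method when $n=p$ and $2<\kappa<3$. For $n\ge 8p$, the threshold is $3$. Below it, a new sampling scheme succeeds with polynomially many queries, even when nonglobal local minimizers exist. Above it, $e^{\Omega(p^2)}$ queries are necessary.

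**Keywords** Orthogonality constraint · Stiefel manifold · Riemannian optimization · Lagrange multiplier · oracle complexity · exact convex relaxation

**Mathematics Subject Classification** 65K05 · 68Q17 · 90C26 · 90C60

## 1 Introduction

Orthogonality constraints are commonly handled by moving along the feasible set. We study the limits of this approach for the problem

$$\min_{X\in\mathbb R^{n\times p}}\ \mathcal F(X),\quad\text{s.t. } X^\top X=I,\tag{1}$$

whose feasible set is the Stiefel manifold $\mathcal M=\mathcal M_n^p$. Wen and Yin [18] search along the Cayley transforms of multiples of $GX^\top-XG^\top$, where $G=G(X)$ is the Euclidean gradient. Their algorithms often return global solutions in experiments. They close by asking for conditions under which constraint-preserving algorithms find a global minimizer with high probability.

At a feasible point, the gradient has a tangent part and a normal part:

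$$G=\operatorname{grad}\mathcal F(X)+X\Lambda(X),\qquad \Lambda(X):=\tfrac12(X^\top G+G^\top X).\tag{2}$$

The multiplier estimate $\Lambda(X)$ cancels in $GX^\top-XG^\top$. Since (1) depends only on the restriction of $\mathcal F$ to $\mathcal M$, one might expect that nothing is lost. We prove that the loss can be exponential. For square and for tall matrices, we also locate the condition number at which global minimization without $\Lambda$ ceases to be tractable.

### 1.1 Intrinsic Methods and Main Results

The convex hull of $\mathcal M$ is $\mathcal B:=\{Y:\|Y\|_2\le1\}$. For $\kappa\ge1$ and $\beta\ge0$, let $\mathcal C(\kappa,\beta)$ consist of all $\mathcal F\in C^2(\mathbb R^{n\times p})$ such that

- the Euclidean Hessian satisfies $I\preceq\mathcal D^2\mathcal F\preceq\kappa I$ everywhere;
- the minimizer $X_\star$ of $\mathcal F$ over $\mathcal B$ lies in $\mathcal M$, and $\|G(X_\star)\|_F\le\beta$.

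Thus the convex relaxation of (1) is exact, and $X_\star$ is the unique solution of (1).

An *intrinsic method* chooses query points in $\mathcal M$ adaptively, possibly at random, and outputs a point $\widehat X\in\mathcal M$. A query at $X$ returns the germ of $\mathcal F|_{\mathcal M}$ at $X$. In other words, two objectives give the same answer exactly when they agree on a neighborhood of $X$ in $\mathcal M$. The answer determines the value and all Riemannian derivatives that exist. This model covers Algorithms 1 and 2 of [18] and the Riemannian conjugate gradient, Newton and trust-region methods of [1], with arbitrary restarts.

Let $\mathcal N(\kappa,\beta,\epsilon)$ be the least number of queries with which an intrinsic method achieves $\|\widehat X-X_\star\|_F\le\epsilon$ with probability at least $2/3$ for every $\mathcal F\in\mathcal C(\kappa,\beta)$. The method knows $n,p,\kappa,\beta$ and $\epsilon$.

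**Theorem 1** *Fix $\kappa\geq1$. There are $c,C,p_0>0$, depending only on $\kappa$, such that the following statements hold for $\beta\ge0$ and $0<\epsilon\le1$.*

*1) Let $n=p$. If $\kappa<2$, then $\mathcal N(\kappa,\beta,\epsilon)$ is bounded by a polynomial in $p,\beta,1/\epsilon$. If $\kappa>2$ and $p\ge p_0$, then $\mathcal N(\kappa,\beta,\epsilon)\ge e^{cp}$.*

*2) Let $n\ge8p$. If $\kappa<3$, then $\mathcal N(\kappa,\beta,\epsilon)$ is bounded by a polynomial in $p,\beta,1/\epsilon$. If $\kappa>3$ and $p\ge p_0$, then $\mathcal N(\kappa,\beta,\epsilon)\ge e^{cp^2}$.*

*3) If $3<\kappa\le5$ and $n\ge p\ge p_0$, then*
$$e^{cp^2}\le\mathcal N(\kappa,0,\epsilon)\le e^{Cp^2}\log(2/\epsilon).$$

*The upper bounds use only values and Riemannian gradients. The lower bounds hold for $C^\infty$ objectives.*

Projected gradient descent also evaluates $\mathcal F$ only at feasible points, but it uses all of (2). For fixed $\kappa<3$ it needs $O(\log(2p/\epsilon))$ gradients (Lemma 1). Hence, on the orthogonal group with $2<\kappa<3$, dropping $\Lambda$ turns a logarithmic number of evaluations into an exponential number. No step size rule, retraction or higher Riemannian derivative can repair this. In part 3), the exponent has the order of the number $p(p+1)/2$ of discarded multipliers, however large $n$ is.

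### 1.2 Relationships to Existing Work

#### 1.2.1 Complexity on manifolds

Rates for reaching stationary points by Riemannian methods are given in [3], and lower bounds for approximate KKT points are given in [16]. The lower bounds in [4,5] concern geodesically convex functions on negatively curved spaces. Our question is different: the objective is convex in the ambient space, and we ask what can be learned from its restriction. We are not aware of an earlier exponential separation between the Riemannian and Euclidean gradient oracles at feasible points, or of the thresholds in Theorem 1.

#### 1.2.2 Global optimality

Oymak, Recht and Soltanolkotabi [14, Theorem 1.2] bound the rate of projected gradient descent on a nonconvex set by twice the contraction factor of the gradient step. Part 2) of Lemma 1 is their argument in our setting. Barber and Ha [2] prove convergence under local concavity and initialization conditions. These results use the full gradient, as does the feasible framework of [8].

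Exact relaxations for linear objectives on Stiefel manifolds and rotation groups are studied in [15,17]. For low-rank factorizations, a small condition number is known to exclude nonglobal local minimizers [11]. Our argument for $\kappa<2$ is of this type. The algorithm for $\kappa<3$ needs a different idea, because such minimizers occur for every $\kappa>2$.

#### 1.2.3 Techniques

Local oracles go back to Nemirovsky and Yudin [13]. Hiding a random solution behind a fixed function by concentration is also a standard device; see, for example, [6]. We use smoothing to find directions of negative curvature, as in [10]. Algorithm 1 applies online gradient steps [19] with random queries and a shrunken domain, as in [7]. The new ingredients are the two hard families, the sampling rule (9), and the direction (10) with its analysis.

### 1.3 Notation

From now on, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\|\cdot\|_2$ is the operator norm. We write $\operatorname{sym}(B):=(B+B^\top)/2$ and $G_\star:=G(X_\star)$. The operator $E\otimes E$ maps $D$ to $\langle E,D\rangle E$. A nearest point of $\mathcal M$ to $Y$ is denoted by $\mathcal P(Y)$. For skew-symmetric $A$, we put $\operatorname{Cay}(A):=(I+A/2)^{-1}(I-A/2)$. Finally,

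$$\gamma:=\frac2{\kappa+1},\qquad\rho:=\frac{\kappa-1}{\kappa+1},\qquad T(X):=X-\gamma G(X).$$

### 1.4 Organization

Subsection 2.1 collects basic estimates, and subsections 2.2 and 2.3 prove the lower bounds. Section 3 gives the algorithms for $\kappa<2$ and $\kappa<3$. Subsection 4.1 proves the upper bound in part 3), which completes Theorem 1. Subsection 4.2 treats multiple spherical constraints.

## 2 Lower Bounds

### 2.1 Basic Estimates

**Lemma 1** *Let $\mathcal F\in\mathcal C(\kappa,\beta)$ and $X\in\mathcal M$.*

*1) The map $T$ is $\rho$-Lipschitz, and*

$$\langle G_\star,Y-X_\star\rangle\ge0\quad\text{for all }Y\in\mathcal B,\tag{3}$$

$$\tfrac12\|X-X_\star\|^2\le\mathcal F(X)-\mathcal F(X_\star)\le\tfrac{\kappa+\beta}2\|X-X_\star\|^2.\tag{4}$$

*2) The point $X^+:=\mathcal P(T(X))$ satisfies $\|X^+-X_\star\|\le2\rho\|X-X_\star\|$. Here $2\rho<1$ if $\kappa<3$.*

*Proof* Part 1): The eigenvalues of $I-\gamma\mathcal D^2\mathcal F$ lie in $[-\rho,\rho]$. Inequality (3) is the optimality condition over $\mathcal B$, and with strong convexity it gives the left side of (4). Stationarity on $\mathcal M$ gives $G_\star=X_\star S$ with $S$ symmetric and $\|S\|\le\beta$. Therefore

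$$\langle G_\star,X-X_\star\rangle=-\tfrac12\langle S,(X-X_\star)^\top(X-X_\star)\rangle\le\tfrac\beta2\|X-X_\star\|^2,$$

which yields the right side of (4).

Part 2): Expanding $\|X^+-T(X)\|^2\le\|X_\star-T(X)\|^2$ and using (3), we get

$$\|X^+-X_\star\|^2\le2\langle T(X)-X_\star,X^+-X_\star\rangle\le2\langle T(X)-T(X_\star),X^+-X_\star\rangle.$$

The Lipschitz bound finishes the proof. ∎

By (4), among finitely many feasible points, the one with the lowest value is at most $\sqrt{\kappa+\beta}$ times as far from $X_\star$ as the closest one. All our algorithms select their output in this way.

**Lemma 2** *Let $\mathcal F\in\mathcal C(\kappa,0)$ be random, and let $\mathcal E\subset\mathcal M$ be a random closed set containing all feasible points within distance $1$ of $X_\star$. Suppose that $\mathcal F$ agrees on $\mathcal M\setminus\mathcal E$ with a nonrandom function $\mathcal F_0$, and that $\mathbb P(X\in\mathcal E)\le q$ for each fixed $X\in\mathcal M$. Then $\mathcal N(\kappa,0,1)+1\ge2/(3q)$.*

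*Proof* Run a method with $N$ queries on $\mathcal F_0$. Its queries and output are independent of $\mathcal E$, so all of them avoid $\mathcal E$ with probability at least $1-(N+1)q$. Since $\mathcal E$ is closed, on this event the run on $\mathcal F$ with the same random seed receives the same answers. It then returns the same point and fails. Hence $(N+1)q\ge2/3$. ∎

We use the following concentration inequality [12, Theorem 5.17]. If $O$ is Haar distributed on $SO(m)$ and $\varphi$ is $\ell$-Lipschitz in the Frobenius norm, then

$$\mathbb P\big(\varphi(O)\ge\mathbb E\varphi(O)+t\big)\le\exp\Big(-\frac{(m-2)t^2}{24\ell^2}\Big),\qquad t>0.\tag{5}$$

### 2.2 A Hidden Reflection on the Orthogonal Group

**Theorem 2** *Let $n=p$ and $\kappa>2$. There is $\delta=\delta(\kappa)>0$ such that, for all sufficiently large $n$,*
$$\mathcal N(\kappa,0,1)+1\ge\tfrac23e^{(n-2)\delta/384}.$$

*Proof* Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $0<\delta\le1/4$, define $g$ by $g(0)=0$, $g'(0)=1$ and

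$$g''(s)=\tfrac12(1-s)^{-3/2}\,\psi(s/\delta-1),$$

with $g''(s)=0$ for $s\ge2\delta$. Then $g(s)=2-2\sqrt{1-s}$ on $[0,\delta]$. On $[0,\infty)$ we have $0\le g''\le2$ and $1\le g'\le1+4\delta$.

Let $u=Oe_1$ with $O$ Haar distributed on $SO(n)$, and let $\Pi=uu^\top$. Define the following functions of $X\in\mathbb R^{n\times n}$:

$$d:=\|X-I\|,\qquad z:=u^\top Xu,\qquad s:=\tfrac12\|X\Pi-\Pi X\|^2,\qquad w:=2(z-1)+g(s).$$

Put $\zeta:=\psi(\delta\log(d/3))$, with $\zeta(I)=1$, and

$$\mathcal F:=\tfrac12d^2+\zeta w.\tag{6}$$

We first bound the Hessian. The Hessian of $s$ is the orthogonal projector $D\mapsto\Pi D(I-\Pi)+(I-\Pi)D\Pi$, and $\|\mathcal Ds\|^2=2s$. Hence

$$0\preceq\mathcal D^2w\preceq\big(g'(s)+2sg''(s)\big)I\preceq(1+12\delta)I.$$

Since $w(I)=0$ and $\mathcal Dw(I)=2\Pi$, we have $|w|\le3d^2$ and $\|\mathcal Dw\|\le5d$ for $d\ge3$. The derivatives of $\zeta$ vanish for $d\le3$. Elsewhere, $\|\mathcal D\zeta\|=O(\delta/d)$ and $\|\mathcal D^2\zeta\|_2=O(\delta/d^2)$. The product rule gives a constant $C_0$, depending only on $\psi$, with

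$$(1-C_0\delta)I\preceq\mathcal D^2\mathcal F\preceq(2+C_0\delta)I.$$

At $X_\star:=I-2\Pi\in\mathcal M$ we have $d=2$ and $\mathcal Ds=0$, so $G(X_\star)=-2\Pi+2\Pi=0$. Choose $\delta$ with $2+C_0\delta\le\kappa(1-C_0\delta)$. Then $\mathcal F/(1-C_0\delta)\in\mathcal C(\kappa,0)$.

Next let $d_0:=3e^{1/\delta}$ and

$$\mathcal E:=\{X\in\mathcal M:\ d\le d_0,\ z\le1-\delta/2\}.$$

On $\mathcal M$, both $Xu$ and $X^\top u$ are unit vectors, so $s=1-z^2$. If $z>1-\delta/2$, then $s<\delta$, so $g(s)=2-2z$ and $w=0$. If $d>d_0$, then $\zeta=0$. Thus $\mathcal F=\frac12\|X-I\|^2$ on $\mathcal M\setminus\mathcal E$. A feasible point within distance $1$ of $X_\star$ has $d\le3$ and $z\le0$, so it belongs to $\mathcal E$.

Finally, fix $X\in\mathcal M$ with $d\le d_0$. The function $\varphi(O):=\|(X-I)Oe_1\|=\sqrt{2(1-z)}$ is $2$-Lipschitz. Its mean is at most $d_0/\sqrt n$, which is at most $\sqrt\delta/2$ for large $n$. Membership in $\mathcal E$ requires $\varphi\ge\sqrt\delta$. By (5), this has probability at most $e^{-(n-2)\delta/384}$, and Lemma 2 applies. ∎

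Every minimizer in this family has determinant $-1$. The bound therefore persists if the method is told which component of the orthogonal group to search.

### 2.3 A Hidden Subspace

The preceding construction uses $XX^\top=I$ as well as $X^\top X=I$. The next one uses only the latter identity and hides a subspace of dimension proportional to $p$.

**Theorem 3** *Let $\kappa>3$, $\delta:=(\kappa-3)/(5\kappa)$ and $n\ge p\ge\delta^{-2}$. Then*
$$\mathcal N(\kappa,0,1)+1\ge\tfrac23e^{\delta^4p^2/60}.$$

*Proof* Put $k:=\lfloor\delta^2p\rfloor$, $\theta:=k/p$ and $\nu:=\sqrt{k(1-\theta)}$. Note that $\delta<1/5$, $p>25$, $k\ge\delta^2p/2$ and $\theta\le\delta^2$.

Fix $X_0\in\mathcal M$ and an orthogonal projector $\Pi_0\in\mathbb R^{p\times p}$ of rank $k$. With $O$ Haar distributed on $SO(p)$, let

$$\Pi:=O\Pi_0O^\top,\qquad X_\star:=X_0(I-2\Pi),\qquad E:=X_0(\theta I-\Pi)/\nu.$$

Then $X_\star\in\mathcal M$, $\|E\|=1$ and $\langle E,X_\star\rangle=2\nu$. Since $(2+3\delta)(1-\delta)>2$, there is a smooth $\chi$ that vanishes on $(-\infty,2\delta\nu]$ and satisfies $0\le\chi''\le2+3\delta$ and $\chi'(2\nu)=4\nu$. Define

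$$\mathcal F(X):=\tfrac12\|X\|^2-(1-4\theta)\langle X_0,X\rangle+\|X\Pi\|^2-\chi(\langle E,X\rangle).\tag{7}$$

Its gradient at $X_\star$ is

$$X_0\big[(I-2\Pi)-(1-4\theta)I-2\Pi-4(\theta I-\Pi)\big]=0.$$

Its Hessian is $I+2\mathcal Q-\chi''E\otimes E$, where $\mathcal Q$ is the orthogonal projector $D\mapsto D\Pi$. The unit matrix $E':=\mathcal QE/\|\mathcal QE\|$ satisfies $\langle E,E'\rangle^2=1-\theta$. Hence the nonzero eigenvalues of $E\otimes E-E'\otimes E'$ are $\pm\sqrt\theta$, and $E\otimes E\preceq\mathcal Q+\delta I$. It follows that

$$(1-5\delta)I\preceq\mathcal D^2\mathcal F\preceq3I.$$

Since $3/(1-5\delta)=\kappa$, we have $\mathcal F/(1-5\delta)\in\mathcal C(\kappa,0)$.

Let $\mathcal E:=\{X\in\mathcal M:\langle E,X\rangle\ge2\delta\nu\}$. On $\mathcal M\setminus\mathcal E$,

$$\mathcal F(X)=p/2+k-(1-4\theta)\langle X_0,X\rangle,$$

which is independent of $\Pi$. Moreover, such points satisfy $\|X-X_\star\|>2(1-\delta)\nu>\delta\sqrt p\ge1$.

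For fixed $X\in\mathcal M$, the function $\varphi(O):=\langle E,X\rangle$ has mean zero because $\mathbb E\Pi=\theta I$. Replacing $O$ by $O'$ changes $\Pi$ by at most $2\sqrt k\|O-O'\|$ in nuclear norm. Since $\|X_0^\top X\|_2\le1$, the function $\varphi$ is $(2\sqrt k/\nu)$-Lipschitz. By (5),

$$\mathbb P(X\in\mathcal E)\le\exp\big(-(p-2)\delta^2k(1-\theta)^2/24\big)\le e^{-\delta^4p^2/60}.$$

Lemma 2 completes the proof. ∎

In both families, an intrinsic method sees the problem of finding the feasible point nearest to $I$ or to $X_0$. The multiplier at this apparent solution is $2\Pi$ for (6) and $4\theta I+2\Pi$ for (7). A single value of $\Lambda$ therefore reveals the true solution.

## 3 Intrinsic Algorithms below the Thresholds

### 3.1 Local Cayley Search for $\kappa<2$

**Theorem 4** *Let $n\ge p$ and $\kappa<2$. Then $\mathcal N(\kappa,\beta,\epsilon)$ is bounded by a polynomial in $n,\beta,1/\epsilon$ and $1/(2-\kappa)$. Function values suffice.*

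*Proof* Throughout, "polynomial" refers to these four quantities. By (4), it suffices to evaluate $\mathcal F$ at a point within $\epsilon':=\epsilon/\sqrt{\kappa+\beta}$ of $X_\star$. We may assume that the initial point lies in the orbit $SO(n)X_\star$. This is automatic if $n>p$. If $n=p$, we make one run in each component.

*Smoothing.* Let $O\in SO(n)$ have density $\pi(O)\propto e^{-a\|O-I\|^2/2}\propto e^{a\operatorname{tr}O}$ with respect to Haar measure. Put $\bar{\mathcal F}(X):=\mathbb E\mathcal F(OX)$, with gradient $\bar G$. Then $I\preceq\mathcal D^2\bar{\mathcal F}\preceq\kappa I$.

For $0<s\le1$, the group has an $s$-net of size at most $(3\sqrt n/s)^{n^2}$. The reciprocal of this number bounds the Haar measure of an $s$-ball from below, so

$$\mathbb P(\|O-I\|>2s)\le(3\sqrt n/s)^{n^2}e^{-3as^2/2}.$$

Thus a polynomially large $a$ ensures

$$\|\bar G(X_\star)-G_\star\|\le(\kappa+\beta)\,\mathbb E\|O-I\|\le(2-\kappa)\epsilon'/4.\tag{8}$$

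*Existence of a short descent step.* Let $X\in SO(n)X_\star$ with $d:=\|X-X_\star\|\ge\epsilon'$, and put $\eta:=(2-\kappa)\epsilon'^2/(8n)$. A rotation taking $X$ to $X_\star$ is a product of at most $n/2$ rotations $Q_j(t_j)$, through angles $t_j$, in mutually orthogonal planes. Therefore $X_\star-X$ is the orthogonal sum of the matrices $(Q_j(t_j)-I)X$. Define

$$\phi_j(t):=\langle\bar G(X),(Q_j(t)-I)X\rangle+\tfrac\kappa2\|(Q_j(t)-I)X\|^2=a_j\sin t+b_j(1-\cos t).$$

The coefficients are polynomially bounded, and $\bar{\mathcal F}(Q_j(t)X)-\bar{\mathcal F}(X)\le\phi_j(t)$. Strong convexity, (3) and (8) give

$$\sum_j\phi_j(t_j)=\langle\bar G(X),X_\star-X\rangle+\tfrac\kappa2d^2\le\tfrac{2-\kappa}4(\epsilon'd-2d^2)\le-2n\eta.$$

So $\phi_j(t_j)\le-4\eta$ for some $j$, and then $b_j\le-\eta$ or $|a_j|\ge2\eta$. For $0<r\le1$, the smaller of $\phi_j(\pm r)$ is at most $-\eta r^2/3$ in the first case and at most $-\eta r+|b_j|r^2/2$ in the second.

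Consequently, for every $r$ below an inverse polynomial, one of $Q_j(\pm r)$ decreases $\bar{\mathcal F}$ by at least $\eta r^2/3$. This rotation equals $\operatorname{Cay}(A)$ with $\|A\|=2\sqrt2\tan(r/2)\le2r$.

*Finding a step.* For skew-symmetric $A$, let $f(A):=\bar{\mathcal F}(\operatorname{Cay}(A)X)$. Invariance of Haar measure gives

$$f(A)-\mathcal F(X_\star)=\int\big(\mathcal F(OX)-\mathcal F(X_\star)\big)\,\pi\big(O\operatorname{Cay}(A)^\top\big)\,dO.$$

The first factor lies in $[0,2p(\kappa+\beta)]$ by (4). The second is proportional to $e^{a\langle O,\operatorname{Cay}(A)\rangle}$. Since $\|(I+A/2)^{-1}\|_2\le1$, the first three derivatives of $\operatorname{Cay}$ are bounded by absolute constants. The third derivatives of the second factor are therefore at most a polynomial times that factor. Hence those of $f$ are polynomially bounded, uniformly in $X$.

Let $\{E_i\}$ be an orthonormal basis of the skew-symmetric matrices. Estimate $f$ to accuracy $r^3$ at $0$, $\pm rE_i$ and $r(E_i+E_j)$, $i<j$, by averaging values of $\mathcal F$ at random feasible points. Finite differences and Taylor's theorem produce a quadratic that differs from $f$ by at most $C_1r^3$ on $\|A\|\le2r$. Here $C_1$ is polynomial and independent of $r$.

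Choose an inverse polynomial $r\le\eta/(12C_1)$ that is small enough for the descent step above. Minimize the quadratic on this ball, and replace $X$ by $\operatorname{Cay}(A)X$. While $d\ge\epsilon'$, each step decreases $\bar{\mathcal F}$ by at least $\eta r^2/6$. There can be at most $12p(\kappa+\beta)/(\eta r^2)$ consecutive such steps.

By Hoeffding's inequality [9], polynomially many samples make all the estimates accurate with probability at least $2/3$. Evaluating $\mathcal F$ at every iterate finishes the proof. ∎

Local search alone cannot go beyond $\kappa=2$, whatever the value of $n$. Take $X_0\in\mathcal M$ and a unit vector $u$, put $x_0=X_0u$ and $X_\star=X_0(I-2uu^\top)$, and consider

$$\mathcal F(X)=\tfrac12\|X-X_\star\|^2+\tfrac{\kappa-1}2\|(I-x_0x_0^\top)Xu\|^2.$$

This function belongs to $\mathcal C(\kappa,0)$. With $z=x_0^\top Xu$, every feasible $X$ satisfies

$$\mathcal F(X)-\mathcal F(X_0)\ge(1-z)\big(\tfrac{\kappa-1}2(1+z)-1\big).$$

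Thus $X_0$ is a nonglobal local minimizer whenever $\kappa>2$.

### 3.2 The Sampling Scheme for $\kappa<3$

Assume now that $n\ge8p$. We maintain an auxiliary matrix $Y$ with $\|Y\|_2<1$, at which $\mathcal F$ is never evaluated. Let $Y=U\Sigma V^\top$ be a thin singular value decomposition, and put

$$\Xi:=\Sigma^{1/2}=\operatorname{diag}(\xi_i),\qquad H:=(I-\Sigma)^{1/2},\qquad Z:=U\Xi V^\top.$$

Draw $W$ uniformly from $\{W\in\mathcal M:U^\top W=0\}$ and query the feasible point

$$X:=Z+WHV^\top.\tag{9}$$

For $0\le\xi<1$, define

$$\lambda(\xi):=\tfrac14(1+\xi^2-2\xi^3),\qquad\alpha(\xi):=\max\{\tfrac17,\tfrac14\xi^2\},$$

$$b(\xi):=\xi-\xi^4+2\alpha(\xi)\xi^2-\xi\lambda(\xi).$$

A subscript $i$ denotes evaluation at $\xi_i$. With $G=G(X)$, the search direction is

$$D:=-2\gamma(I-WW^\top)G+\gamma Z\operatorname{sym}\big((X+WH^{-1}V^\top)^\top G\big)-U\operatorname{diag}(b_i)V^\top.\tag{10}$$

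The next lemma shows that, on average, $D$ points toward $X_\star$ from every such $Y$.

**Lemma 3** *Let $n\ge8p$, $\kappa<3$ and $\mathcal F\in\mathcal C(\kappa,\beta)$.*

*1) Replacing $G$ by $\operatorname{grad}\mathcal F(X)$ in (10) does not change $D$.*

*2) If $\|Y\|_2\le1-\delta$ with $0<\delta\le1$, then $\|D\|\le\Gamma/\sqrt\delta$, where $\Gamma:=9\sqrt p+4\beta$.*

*3) With expectation over $W$,*

$$\mathbb E\langle D,X_\star-Y\rangle\ge\big(\tfrac14-\rho^2\big)\,\mathbb E\|X-X_\star\|^2.\tag{11}$$

*Proof* Replacing $\mathcal F$ by $X\mapsto\mathcal F(XV^\top)$, we may assume $V=I$. Let $P:=I-WW^\top$, and define the linear map

$$\Theta(\Delta):=P\Delta-\tfrac12(X+WH^{-1})\operatorname{sym}(Z^\top\Delta).$$

Part 1): We have $X^\top P=Z^\top$ and $X^\top(X+WH^{-1})=2I$. Hence $X^\top\Theta(\Delta)$ is skew-symmetric, so $\Theta(\Delta)$ is tangent at $X$. The adjoint $\Theta^*$ therefore annihilates $XS$ for every symmetric $S$. Since $D=-2\gamma\Theta^*(G)-U\operatorname{diag}(b_i)$, the claim follows from (2). Taking $S=I$ also gives

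$$D=2\Theta^*(T(X))-U\operatorname{diag}(b_i).\tag{12}$$

Part 2): We have $\|\Theta\|_2\le2/\sqrt\delta$ and $|b_i|\le1$. Moreover, $\|T(X)\|\le\|T(X_\star)\|+2\rho\sqrt p\le2\sqrt p+\beta$. Substitute these bounds in (12).

Part 3): Put

$$\Delta:=X_\star-Y,\qquad m_i:=(U^\top\Delta)_{ii},\qquad M:=\tfrac12\operatorname{sym}(Z^\top\Delta),\qquad L:=\operatorname{diag}(\lambda_i).$$

Then $M_{ii}=\xi_im_i/2$. Since $Z^\top Y=\Xi^3$,

$$K:=L-M=\tfrac14(Z-X_\star)^\top(Z-X_\star)\succeq0.$$

We split

$$\Theta(\Delta)=WH^{-1}K+R,\qquad R:=P\Delta-XM-WH^{-1}L.\tag{13}$$

The first term is controlled by comparing $X$ with a reflected sample, and the second by comparing $X$ with $X_\star$.

*Step 1: reflection.* For $0\ne v\in\mathbb R^p$, let

$$y:=H^{-1}v,\qquad W':=W(I-2yy^\top/\|y\|^2),\qquad X':=Z+W'H.$$

The matrices $W'$ and $W$ have the same law. Also $W'y=-Wy$ and $\|X-X'\|=2\|v\|/\|y\|$. Thus

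$$\mathbb E\langle T(X),WH^{-1}vv^\top\rangle=\tfrac12\mathbb E\langle T(X)-T(X'),Wyv^\top\rangle\ge-\rho\|v\|^2.$$

The matrix $K$ does not depend on $W$. Its spectral decomposition and $\rho<1/2$ give

$$2\mathbb E\langle T(X),WH^{-1}K\rangle\ge-\operatorname{tr}K.\tag{14}$$

*Step 2: comparison with the minimizer.* Let $P_\perp:=I-UU^\top$ and $\omega:=p/(n-p)\le1/7$. Then $\mathbb EW=0$ and $\mathbb EWW^\top=\omega P_\perp$, so

$$\bar R:=\mathbb ER=\Delta-\omega P_\perp X_\star-ZM.$$

It follows that

$$X_\star-\bar R=U\big(\Sigma-\tfrac12\Sigma^2\big)+\big(\tfrac14ZZ^\top+\omega P_\perp\big)X_\star+\tfrac14ZX_\star^\top Z.$$

The three terms have operator norms at most $\frac12,\frac14,\frac14$. For the middle term we use that $ZZ^\top$ and $P_\perp$ have orthogonal ranges. Hence $X_\star-\bar R\in\mathcal B$, and (3) yields $\langle T(X_\star),\bar R\rangle\ge\langle X_\star,\bar R\rangle$.

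Since $2\langle T(X)-T(X_\star),R\rangle\ge-\rho^2\|X-X_\star\|^2-\|R\|^2$, we obtain

$$2\mathbb E\langle T(X),R\rangle\ge2\langle X_\star,\bar R\rangle-\mathbb E\|R\|^2-\rho^2\mathbb E\|X-X_\star\|^2.\tag{15}$$

*Step 3: reduction to one variable.* Put $s:=\|P_\perp X_\star\|^2$. We have $\langle Z^\top\Delta,M\rangle=2\|M\|^2$, and the decomposition $R=(P\Delta-ZM)-W(HM+H^{-1}L)$ is orthogonal. Using $\Xi^2+H^2=I$ and $\mathbb EX=Z$, we find

$$\langle X_\star,\bar R\rangle=\|\Delta\|^2-\omega s-2\|M\|^2+\sum_i\big(\xi_i^2-\tfrac12\xi_i^4\big)m_i,$$

$$\mathbb E\|R\|^2=\|\Delta\|^2-\omega s-3\|M\|^2+\sum_i\Big(\xi_i\lambda_im_i+\frac{\lambda_i^2}{1-\xi_i^2}\Big),$$

$$\operatorname{tr}K+\tfrac14\mathbb E\|X-X_\star\|^2=\sum_i\Big(\lambda_i+\tfrac12(1-\xi_i^3)-\xi_im_i\Big).$$

Let $u_i$ be the $i$th column of $U$. Put $r_i:=\|\Delta^\top u_i\|^2$ and $s_i:=1-\|X_\star^\top u_i\|^2\ge0$. Then

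$$\sum_is_i=s,\qquad\|\Delta\|^2=\sum_i(r_i+s_i),\qquad\|M\|^2\le\tfrac14\sum_i\xi_i^2r_i.$$

Also $r_i+s_i=1-\xi_i^4-2\xi_i^2m_i$. Since $\alpha_i\ge\max\{\omega,\xi_i^2/4\}$,

$$\|\Delta\|^2-\omega s-\|M\|^2\ge\sum_i(1-\alpha_i)(1-\xi_i^4-2\xi_i^2m_i).$$

Now add (14) and (15) and substitute these relations. The coefficient of $m_i$ is exactly $b_i$, so (13) gives

$$2\mathbb E\langle T(X),\Theta(\Delta)\rangle\ge\big(\tfrac14-\rho^2\big)\mathbb E\|X-X_\star\|^2+\sum_i\big(b_im_i+h(\xi_i)\big),$$

where

$$h(\xi):=(1-\alpha)(1-\xi^4)-\frac{\lambda^2}{1-\xi^2}-\lambda-\tfrac12(1-\xi^3).$$

By (12), it remains to show that $h\ge0$ on $[0,1)$.

*Step 4: the scalar inequality.* Let $h_0$ be $h$ with $\alpha$ replaced by $\xi^2/4$. Using $4\lambda=(1-\xi)(1+\xi+2\xi^2)$, we get

$$h_0(\xi)=\frac{(1-\xi)^2(3+9\xi+4\xi^2+8\xi^3+12\xi^4+4\xi^5)}{16(1+\xi)}\ge\frac{(1-\xi)^2(3+5\xi)}{16}.$$

If $\xi^2\ge4/7$, then $h=h_0\ge0$. Otherwise $\xi<4/5$ and $h\ge h_0+\xi^2/4-1/7$. In this case

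$$16h_0+4\xi^2\ge\big(\xi-\tfrac12\big)^2(5\xi+2)+\tfrac52-\tfrac\xi4>\tfrac{23}{10}>\tfrac{16}7,$$

so $h>0$. ∎

### 3.3 Global Convergence

Lemma 3 leads to the following method. Apart from the oracle call, an iteration costs $O(np^2)$ operations.

> **Algorithm 1: An intrinsic sampling method**
>
> Given $N\ge2$, set $\delta:=N^{-1/2}$, $\tau:=\sqrt{p\delta/N}/\Gamma$ and $Y_1:=0$.
>
> For $k=1,\dots,N$:
>
> 1. **Sample.** Draw $X_k$ by (9) with $Y=Y_k$.
> 2. **Query.** Obtain $\mathcal F(X_k)$ and $\operatorname{grad}\mathcal F(X_k)$, and form $D_k$ by (10).
> 3. **Update.** Obtain $Y_{k+1}$ by clipping the singular values of $Y_k+\tau D_k$ at $1-\delta$.
>
> Return the point $\widehat X$ of lowest value among $X_1,\dots,X_N$.

**Theorem 5** *Let $n\ge8p$, $\kappa<3$ and $\mathcal F\in\mathcal C(\kappa,\beta)$. The output of Algorithm 1 satisfies*

$$\mathbb E\|\widehat X-X_\star\|^2\le\frac{16(\kappa+\beta)(9p+4\beta\sqrt p)}{(3-\kappa)\,N^{1/4}}.$$

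*In particular, $\mathcal N(\kappa,\beta,\epsilon)$ is bounded by a polynomial in $p,\beta,1/\epsilon$ and $1/(3-\kappa)$.*

*Proof* Clipping is the Euclidean projection onto the convex set $(1-\delta)\mathcal B$, which contains $Y_\star:=(1-\delta)X_\star$. Therefore

$$\|Y_{k+1}-Y_\star\|^2\le\|Y_k-Y_\star\|^2-2\tau\langle D_k,Y_\star-Y_k\rangle+\tau^2\Gamma^2/\delta.$$

Summing and using $\langle D_k,X_\star-Y_\star\rangle\le\Gamma\sqrt{p\delta}$, we obtain

$$\frac1N\sum_{k=1}^N\langle D_k,X_\star-Y_k\rangle\le\frac p{2\tau N}+\frac{\tau\Gamma^2}{2\delta}+\Gamma\sqrt{p\delta}=2\Gamma\sqrt p\,N^{-1/4}.$$

Apply (11) conditionally on the past, noting that $\frac14-\rho^2\ge(3-\kappa)/8$ for $1\le\kappa\le3$. This gives

$$\mathbb E\min_k\|X_k-X_\star\|^2\le\frac{16\Gamma\sqrt p}{(3-\kappa)N^{1/4}}.$$

The first claim follows from (4), and the second from Markov's inequality. ∎

## 4 Extensions

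### 4.1 Optimality of the Exponent $p^2$

The missing multiplier can be replaced by a search over symmetric $p\times p$ matrices. For $3<\kappa\le5$, this matches the order of the exponent in Theorem 3.

**Theorem 6** *There is an absolute constant $C$ such that $\mathcal N(5,0,\epsilon)\le e^{Cp^2}\log(2/\epsilon)$ for all $n\ge p$ and $0<\epsilon\le1$.*

*Proof* Here $\gamma=1/3$, $\rho=2/3$ and $T(X_\star)=X_\star$. Suppose that $\Delta:=X_\star-Y$ satisfies $\|\Delta\|\le r$, with $r$ known. Put

$$X:=\mathcal P(Y),\qquad B:=T(X)-Y,\qquad D:=B-\tfrac49(X-Y),\qquad Y^+:=Y+\tfrac19D.$$

Expand $\|T(X)-X_\star\|^2\le\frac49\|X-X_\star\|^2$ and use $\|X-Y\|\le\|\Delta\|$. This gives $2\langle D,\Delta\rangle\ge\|B\|^2+\frac19\|\Delta\|^2$. Also $\|D\|^2\le2\|B\|^2+\frac12\|\Delta\|^2$. Hence

$$\|Y^+-X_\star\|^2\le\big(1-\tfrac1{162}\big)r^2.$$

One intrinsic query determines $Y^+$ except for the term $-X\Lambda(X)/27$, and $\|\Lambda(X)\|\le5\|X-X_\star\|\le10r$. The ball of radius $10r$ in the symmetric matrices has an $(r/24)$-net with at most $481^{p(p+1)/2}$ elements. Trying each element in place of $\Lambda(X)$ produces a candidate within $(1-\frac1{648})r$ of $X_\star$.

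Repeat on every candidate with this smaller radius, to a constant depth $t$ satisfying $(1-\frac1{648})^t\le1/(4\sqrt5)$. Project the final candidates onto $\mathcal M$, which at most doubles their distances to $X_\star$, and keep the one of lowest value. By (4), it lies within $r/2$ of $X_\star$.

Each halving of the radius thus costs $e^{O(p^2)}$ queries. Starting from any feasible point with $r=2\sqrt p$ proves the result. ∎

### 4.2 Multiple Spherical Constraints

The maxcut and correlation matrix models in [18] constrain each column separately. Define $\mathcal C$ and $\mathcal N$ as before, with $\mathcal M$ now the set of $n\times p$ matrices with unit columns and $\mathcal B$ the corresponding product of balls. No relation between $n$ and $p$ is required.

**Theorem 7** *In this setting, let $n\ge8$. If $\kappa<3$, then a columnwise version of Algorithm 1 satisfies the bound of Theorem 5. If $\kappa>3$, $\delta=(\kappa-3)/(5\kappa)$ and $p\ge\delta^{-2}$, then $\mathcal N(\kappa,0,1)+1\ge\frac23e^{\delta^4p/2}$.*

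*Proof* Lemma 1 holds with $S$ diagonal, and Lemma 2 is unchanged.

For the upper bound, apply (9), (10) and the clipping to each column as a problem with $p=1$, using independent samples. Then $\omega=1/(n-1)\le1/7$. In the proof of Lemma 3, Step 1 reflects one column's sample at a time. In Step 2, each column of $X_\star-\bar R$ has norm at most one, so (15) holds for the whole matrix. Steps 3 and 4 are applied to each column and summed. The bound on $\|D\|$ and the proof of Theorem 5 are unchanged.

For the lower bound, use (7) with $\Pi$ a uniformly random diagonal projector of rank $k$. The minimizer, Hessian bounds and restriction to $\mathcal M\setminus\mathcal E$ are as before. For fixed $X$, put $z_i:=(X_0^\top X)_{ii}\in[-1,1]$. Then

$$\nu\langle E,X\rangle=\theta\sum_iz_i-\sum_{i:\,\Pi_{ii}=1}z_i.$$

By Hoeffding's inequality for sampling without replacement [9], this is at least $t>0$ with probability at most $e^{-t^2/(2k)}$. Taking $t=2\delta\nu^2$ gives $\mathbb P(X\in\mathcal E)\le e^{-\delta^4p/2}$, and Lemma 2 applies. ∎

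## 5 Conclusions

For strongly convex objectives with an exact convex relaxation, we have determined how far intrinsic methods can be improved on square and tall Stiefel manifolds. Their query complexity changes from polynomial to exponential at $\kappa=2$ when $n=p$, and at $\kappa=3$ when $n\ge8p$. On the orthogonal group, local search already reaches the threshold. On tall manifolds, random feasible queries go beyond the point at which nonglobal local minimizers appear. The examples also show that the normal part of a computed gradient can carry information that is exponentially expensive to recover from the manifold alone.

These are worst-case results, and the degrees of the polynomial bounds have not been optimized. We have not settled the threshold values themselves, or the exact exponent for $n=p$ and $2<\kappa\le3$. For $p<n<8p$, Theorems 3 and 4 leave the range $2\le\kappa\le3$ open.
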